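\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{innerthm}{Theorem}
\newenvironment{introthm}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\newtheorem{cor}{Corollary}
\renewcommand\thecor{\Roman{cor}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\B}{\mathrm{B}}
\DeclareMathOperator{\Orb}{Orb}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\lev}{lev}

\title{The Sample Compression Conjecture Fails Under\\ Adversarial Perturbations: A Quadratic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
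\maketitle

\begin{abstract}
We prove that the adversarially robust form of the sample compression conjecture is false. For every large $d$ and every $\ell_p$ norm, there is a class of VC dimension at most $d$ for which any robust compression scheme must retain $\Omega(d^2)$ examples. The bound applies to improper, unstable and randomized schemes, with any prescribed amount of side information. Without perturbations, the same class compresses to $O(1)$ examples and $O(d)$ bits. Robustness is therefore costly for compression, even though VC classes are robustly learnable with sample complexity linear in $d$. In particular, any method that boosts weakly or barely robust learners to zero robust training error must, in the worst case, show them $\Omega(d^2)$ examples in total, however it combines their predictions.
\end{abstract}

\noindent\textbf{Keywords:} Adversarially Robust Learning, Sample Compression, Boosting

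\section{Introduction}

This paper asks how many training examples it takes to describe a predictor that withstands test-time perturbations. Let $\calU(x)\subseteq\calX$ be the set of points into which an adversary can turn $x$. A predictor $f:\calX\to\{\pm1\}$ is \emph{robustly correct} on a sample $S$ if
\begin{equation}\label{eq:correct}
f(z)=y\qquad\text{for all }(x,y)\in S\text{ and all }z\in\calU(x).
\end{equation}

Boosting is a general way to build robust predictors. The majority vote of Montasser, Hanneke and Srebro \cite{MHS19} and the cascade of Blum, Montasser, Shakhnarovich and Zhang \cite{BMSZ22} both run a base learner on small sets of examples and combine the results. The final predictor is determined by the examples that the base learner saw. On a fixed training set such a booster is a \emph{sample compression scheme}, and both papers use compression to prove that the majority vote generalizes.

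Without perturbations, the sample compression conjecture \cite{LW86,FW95} asserts that every class of VC dimension $d$ has a scheme of size $O(d)$. Recent work gives reason to hope that perturbations make no difference: VC classes are robustly learnable with the same worst-case sample complexity as in ordinary PAC learning \cite{Mon26,HS26a}. This leads to the question:
\begin{center}
\emph{Can a robustly correct predictor always be rebuilt from $O(d)$ training examples?}
\end{center}
We show that it cannot. Quadratically many examples can be necessary, already for $\ell_p$ perturbations, and for a class that satisfies the ordinary conjecture.

\subsection{Main Contributions}

We use the usual notion of compression, with ordinary correctness replaced by \eqref{eq:correct} (see \cite{MHS19,AHR25}). A finite sample is \emph{robustly realizable} by a class $\calC\subseteq\{\pm1\}^{\calX}$ if some $c\in\calC$ is robustly correct on it.

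\begin{defn}[Robust Compression]\label{def:comp}
A \emph{reconstruction map} $\rho$ takes a finite sequence of labeled examples and a bit string, and returns a predictor. It \emph{$(k,b)$-compresses} a sample $S$ if there are a sequence $S'$ of at most $k$ examples from $S$ and a string $w\in\{0,1\}^b$ such that $\rho(S',w)$ is robustly correct on $S$. It is a \emph{$(k,b)$-scheme} for $\calC$ w.r.t.\ $\calU$, of \emph{size} $k+b$, if it $(k,b)$-compresses every robustly realizable sample. Ordinary compression is the case $\calU(x)=\{x\}$.
\end{defn}

The map $\rho$ may depend on $\calC$ and $\calU$ in any way, and its output need not lie in $\calC$. Our main result is a lower bound against all such maps.

\begin{introthm}{\ref{thm:main}}
For every sufficiently large $d$, every $p\in[1,\infty]$ and every $b\in\bbN$, there is a finite class on some $\bbR^N$, of VC dimension at most $d$, that has no $(d^2/100,\,b)$-scheme w.r.t.\ $\ell_p$ balls of some radius $\gamma>0$.
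\end{introthm}

The difficulty is caused by the perturbations.

\begin{introthm}{\ref{thm:standard}}
The classes constructed for Theorem~\ref{thm:main} have ordinary $(O(1),O(d))$-schemes, with absolute implied constants.
\end{introthm}

The hard samples in Theorem~\ref{thm:main} have a length $m\le 2^{d^4}$ that does not depend on $b$. Taking $b=d^2$ gives the following.

\begin{cor}\label{cor:conj}
The robust form of the sample compression conjecture is false. For every large $d$, there are a class of VC dimension at most $d$ and a length $m\le 2^{d^4}$ such that ordinary compression has size $O(d)$, while robust compression of samples of length $m$ needs size greater than $d^2/100\ge d(\log m)^{1/4}/100$.
\end{cor}

The lower bound also holds on average over the hard samples, so it covers randomized boosters.

\begin{cor}[A Limit on Boosting Robustness]\label{cor:boost}
For every large $d$, every $b\in\bbN$ and every $\delta\in(0,1)$, there are a class of VC dimension at most $d$ and a perturbation set with the following property. Suppose that a randomized procedure selects $R$ sequences of $m_0$ training examples each, runs a learner on each sequence, and outputs a function of the $R$ resulting predictors and of $b$ further bits. If on every robustly realizable sample the output is robustly correct with probability greater than $\delta$, then $Rm_0>d^2/100$.
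\end{cor}

\paragraph{Landscape of Robust Compression.}
Robust schemes of size $2^{O(d)}$ exist for every perturbation set \cite{MHS19}. On samples of length $m$, running $\alpha$-Boost \cite{SF12} with the $O(d)$-sample robust learner of \cite{Mon26} takes $O(\log m)$ rounds and gives size $O(d\log m)$. Corollary~\ref{cor:conj} shows that the factor $\log m$ cannot be replaced by $o((\log m)^{1/4})$. Corollary~\ref{cor:boost} shows that a base learner with $O(d)$ examples may have to be called $\Omega(d)$ times, whether its outputs are combined by a vote, a cascade or any other rule. For comparison, ordinary schemes of size $O(d^2\log^2 d)$ were recently constructed for all VC classes \cite{Cai26}. No construction that also handles perturbations can improve that bound by more than the logarithmic factors.

\paragraph{Extra Features.}
For $\ell_\infty$ perturbations, the lower bound survives a gap between two radii. For any fixed $\eta\in(0,1]$, the data can be realizable at $2-\eta$ times the radius required of the predictor. Also, all concepts in our classes agree on the unperturbed examples of the hard samples, so predicting the labels of those examples is trivial.

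\subsection{Related Work}

Littlestone and Warmuth \cite{LW86} introduced sample compression. Moran and Yehudayoff \cite{MY16} gave the first bound depending only on $d$, and Cai et al.\ \cite{Cai26} reduced it from exponential to near-quadratic. Superlinear lower bounds are known for restricted schemes. Stable schemes can require quadratic size \cite{HS26b,Quad26}, and proper schemes can require exponential size \cite{Prop27}. Schemes of bounded size can also fail to exist for learnable partial classes \cite{AHHM21} and multiclass classes \cite{Pab24}. Our classes are total and binary, and our schemes are unrestricted.

The closest work is by Attias, Hanneke and Ramaswami \cite{AHR25}. They convert ordinary schemes into robust ones at the cost of a factor $\log\sup_x|\calU(x)|$, and with no such factor if the ordinary scheme is stable. They also give a robustly learnable class with no robust scheme of bounded size. By \cite{MHS19}, such a class has infinite VC dimension. To our knowledge, no robust lower bound superlinear in the VC dimension was known. Theorems~\ref{thm:main} and~\ref{thm:standard} show that an ordinary scheme for a class cannot in general be made robust at constant-factor cost.

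The proof draws on several earlier ideas. A positive and a negative example that share a perturbation form the basic gadget in the lower bounds of \cite{MHS19} and \cite[Theorem 8]{BMSZ22}. Our main external tool is Otto's construction of finite groups without short coset cycles \cite{Otto12}. Related complexes \cite{JS03} were brought into learning theory by Brukhim et al.\ \cite{BCDMY22}. We also use Erd\H{o}s's tournaments \cite{Erd63}, the classical count of increasing subsequences of a random permutation \cite{LP81}, and a crossing-paths argument that is familiar from bounds on the VC dimension of balls in graphs \cite{CEV07}.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$, and $\log$ is to base two. For a fixed $p$, $\B_\gamma(x)$ is the closed $\ell_p$ ball of radius $\gamma$ around $x$. An \emph{interval} in a finite linear order is a nonempty set of consecutive elements. By Sauer's lemma \cite{Sau72}, a class of VC dimension at most $v$ has at most $(u+1)^v$ restrictions to any $u$ points.

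Let $G$ be a group generated by a finite set $E$ of distinct elements of order two. For $\alpha\subseteq E$, let $G_\alpha$ be the subgroup generated by $\alpha$. An \emph{$\alpha$-coset} is a set $gG_\alpha$. Throughout, \emph{coset} means an $\alpha$-coset for some $\alpha\subseteq E$. Singletons are the $\emptyset$-cosets.

\begin{defn}[Acyclic Group]
A \emph{coset cycle} of length $k\ge2$ is a cyclic sequence $(g_i,\alpha_i)_{i\in\mathbb{Z}_k}$ such that, for all $i$,
\[
g_{i+1}\in g_iG_{\alpha_i}\qquad\text{and}\qquad g_iG_{\alpha_{i-1}\cap\alpha_i}\cap g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}=\emptyset .
\]
The group is \emph{$\Lambda$-acyclic} if it has no coset cycle of length at most $\Lambda$.
\end{defn}

We use the following theorem of Otto \cite{Otto12}: \emph{for every finite set $E$ and every $\Lambda$, there is a finite $\Lambda$-acyclic group having $E$ as its set of generators of order two.}

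\section{A Quadratic Lower Bound for Robust Compression}

We prove the lower bound in the following average-case form.

\begin{thm}\label{thm:main}
For every sufficiently large $d$ there is an $m\le2^{d^4}$ with the following property. For all $p\in[1,\infty]$, $b\in\bbN$ and $\delta\in(0,1)$, there are $N\in\bbN$, $\gamma>0$, a finite class $\calC\subseteq\{\pm1\}^{\bbR^N}$ and a nonempty finite family $(S_g)_{g\in G}$ of samples of length $m$ such that, for $\calU=\B_\gamma$:
\begin{enumerate}
\item every $S_g$ is robustly realizable by $\calC$;
\item $\calC$ has VC dimension at most $d$;
\item every reconstruction map $(d^2/100,\,b)$-compresses $S_g$ for at most $\delta|G|$ values of $g$.
\end{enumerate}
For $p=\infty$, one may take any $\gamma\in[1/2,1)$, and item 3 then holds even for $\calU=\B_{1/2}$.
\end{thm}

\paragraph{High-level Strategy.}
Let $n$ be of order $d^2$. Two samples \emph{conflict} if a positive example of one and a negative example of the other have a common perturbation. No predictor is robustly correct on both. We index the samples by a finite group, in such a way that any $n$ examples of one sample are shared by a large coset of pairwise conflicting samples. A counting argument then rules out compression.

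The work lies in realizing these samples by a class of VC dimension $O(\sqrt n)$. The concept for sample $g$ must label the contested perturbations of every other sample $h$. It will do so using a single \emph{level} $\lev(g,h)$ from a linear order. Acyclicity of the group ensures that threshold tests on levels have VC dimension at most three. Each label will depend on $\exp(O(\sqrt n))$ such tests, so Sauer's lemma gives the required bound. We first isolate the property of the linear order that makes this possible.

\subsection{Trap Systems}

Let $\Sigma$ be a finite linear order with least element $\bot$ and greatest element $\top$. We call its elements \emph{levels}. For $D\subseteq\Sigma\setminus\{\top\}$, define the nondecreasing map
\[
\up_D(s)=\min\{s'\ge s: s'\notin D\}.
\]
For a family $T$ of such sets, let $\Orb(T)$ be the smallest set of levels that contains $\bot$ and is closed under $\up_D$ for every $D\in T$. We say that $D$ \emph{traps} $T$ if $\Orb(T)\subseteq D$. In that case $D\notin T$, because $\up_D(\bot)\notin D$.

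\begin{defn}[Trap System]
An \emph{$(n,Z)$-trap system} consists of a finite linear order $\Sigma$ and a family $\calD$ of subsets of $\Sigma\setminus\{\top\}$ such that each $D\in\calD$ is a union of at most $Z$ intervals, and each $T\subseteq\calD$ with $|T|\le n$ is trapped by some $D\in\calD$.
\end{defn}

The quadratic gap comes from the next lemma.

\begin{lem}\label{lem:trap}
For every $n\ge2$ there is an $(n,Z)$-trap system with $|\calD|\le8^{n^2}$ and
\[
Z=\big\lceil 2n(3n^3+1)e^{2\sqrt n}\big\rceil.
\]
\end{lem}

\begin{proof}
\textbf{A tournament.}
Let $V$ be a set of size $8^n$. In a uniformly random tournament on $V$, the probability that some $n$-set has no outside vertex beating all its members is at most $8^{n^2}\exp(-(8^n-n)/2^n)<1$. Fix a tournament in which every $n$-set $A\subseteq V$ has such a vertex, and call it $v(A)$. There are at most $8^{n^2}$ sets $A$.

\medskip\noindent\textbf{Random orderings.}
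For a bijection $\pi:V\to[|V|]$, call $B\subseteq V$ a \emph{$\pi$-chain} if $v$ beats $u$ whenever $u,v\in B$ and $\pi(u)<\pi(v)$. The empty set is a chain, and so is every subset of a chain. At most one of the $k!$ relative orders of a given $k$-set makes it a chain. Hence, for uniformly random $\pi$, the expected number of $\pi$-chains inside an $n$-set $A$ is at most
\[
\sum_{k=0}^n\binom nk\frac1{k!}\le\sum_{k\ge0}\frac{n^k}{(k!)^2}\le\Big(\sum_{k\ge0}\frac{n^{k/2}}{k!}\Big)^2=e^{2\sqrt n}.
\]
Call $\pi$ \emph{good} for $A$ if $A$ contains at most $2ne^{2\sqrt n}$ $\pi$-chains, and \emph{bad} otherwise. By Markov's inequality, for any $A_1,\dots,A_n$, a random $\pi$ is good for all of them with probability at least $1/2$. There are at most $2^{3n^3}$ such tuples. Put $M=3n^3+1$ and draw $M$ orderings independently. A union bound shows that we can fix $\pi_1,\dots,\pi_M$ such that
\begin{equation}\label{eq:good}
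\text{for all }A_1,\dots,A_n,\text{ some }\pi_t\text{ is good for every }A_i .
\end{equation}

\medskip\noindent\textbf{The system.}
Let $\Sigma$ consist of a greatest element $\top$ and all pairs $(t,B)$, where $t\in[M]$ and $B$ is a $\pi_t$-chain. Order the pairs first by $t$ and then by the weight
\[
w_t(B)=\sum_{u\in B}2^{-\pi_t(u)} .
\]
Distinct sets have distinct weights, so the order is linear, and $\bot=(1,\emptyset)$. We call the levels with first coordinate $t$ \emph{block} $t$.

Fix an $n$-set $A$ and write $v=v(A)$. The \emph{head} of a level $(t,B)$ is $\{u\in B:\pi_t(u)\le\pi_t(v)\}$. Define
\[
D_A=\{(t,B):\ \pi_t\text{ is bad for }A,\text{ or the head of }(t,B)\text{ is contained in }A\},
\]
and let $\calD$ be the family of all sets $D_A$.

If $\pi_t$ is bad for $A$, then $D_A$ contains all of block $t$, which is one interval. Suppose that $\pi_t$ is good for $A$. By uniqueness of binary expansions, the levels of block $t$ with a given head $H$ are exactly those with weight in
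\[
\big[\,w_t(H),\ w_t(H)+2^{-\pi_t(v)}\big).
\]
They therefore form an interval. Every head is a chain, so $D_A$ meets block $t$ in a union of at most $2ne^{2\sqrt n}$ intervals. In total, $D_A$ is a union of at most $Z$ intervals.

Still assuming that $\pi_t$ is good for $A$, let $(t,B)\in D_A$ have head $H\subseteq A$. The vertex $v$ lies outside $H$, beats all of $H$, and comes after all of $H$ in $\pi_t$. So $H\cup\{v\}$ is a chain of weight $w_t(H)+2^{-\pi_t(v)}$. It gives the first level above the interval, and this level is not in $D_A$, since its head contains $v\notin A$. Thus
\begin{equation}\label{eq:up}
\up_{D_A}(t,B)=(t,H\cup\{v(A)\}).
\end{equation}

\medskip\noindent\textbf{Trapping.}
Let $T=\{D_{A_1},\dots,D_{A_j}\}$ with $j\le n$. By \eqref{eq:good}, some $\pi_{t^*}$ is good for all of $A_1,\dots,A_j$. Choose an $n$-set $A$ containing $v(A_1),\dots,v(A_j)$, and let
\[
W=\{(t,B)\in\Sigma:\ t\le t^*,\ B\subseteq A\}.
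\]
Then $\bot\in W\subseteq D_A$. It remains to check that $W$ is closed under each $\up_{D_{A_i}}$. Let $(t,B)\in W$. There are three cases.
\begin{itemize}
\item If $(t,B)\notin D_{A_i}$, the level is fixed.
\item If $(t,B)\in D_{A_i}$ and $\pi_t$ is good for $A_i$, then by \eqref{eq:up} its image is $(t,B')$ with $B'\subseteq B\cup\{v(A_i)\}\subseteq A$.
\item If $\pi_t$ is bad for $A_i$, let $t'>t$ be the first index with $\pi_{t'}$ good for $A_i$. It exists and satisfies $t'\le t^*$. All levels from $(t,B)$ to $(t',\emptyset)$ lie in $D_{A_i}$. By \eqref{eq:up}, the image is $(t',\{v(A_i)\})$.
\end{itemize}
In each case the image lies in $W$. Hence $\Orb(T)\subseteq W\subseteq D_A$.
\end{proof}

\subsection{Levels in an Acyclic Group}\label{sec:group}

Fix an $(n,Z)$-trap system $(\Sigma,\calD)$ and an integer $r\ge1$. For each $T\subseteq\calD$ with $|T|\le n$, introduce a set $E_T$ of $r$ generators. These sets are pairwise disjoint, and $E$ denotes their union. Below, $T$ always ranges over these subfamilies. For $s\in\Sigma$ and $D\in\calD$, put
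\[
\alpha_s=\bigcup_{T:\ s\in\Orb(T)}E_T,\qquad\qquad\beta_D=\bigcup_{T:\ D\in T}E_T .
\]
The definition of $\Orb$ gives $\alpha_\bot=E$ and
\begin{equation}\label{eq:closure}
\alpha_s\cap\beta_D\subseteq\alpha_{\up_D(s)} .
\end{equation}
Let $\Lambda=12|\Sigma|+4$, and let $G$ be a finite $\Lambda$-acyclic group generated by $E$, as provided by Otto's theorem.

A sequence of cosets $P_0,\dots,P_l$ is an \emph{induced path} if $P_i$ meets $P_j$ exactly when $|i-j|\le1$. The following standard consequences of acyclicity are proved in Appendix~\ref{app:cosets}.

\begin{lem}\label{lem:cosets}
In a $\Lambda$-acyclic group with $\Lambda\ge3$, the following hold.
\begin{enumerate}
\item[(a)] A nonempty intersection of an $\alpha$-coset and a $\beta$-coset is an $(\alpha\cap\beta)$-coset.
\item[(b)] Let $P_0,\dots,P_l$ be an induced path with $1\le l\le\Lambda-2$. A coset that meets $P_0$ and $P_l$ meets $P_{i-1}\cap P_i$ for every $i\in[l]$.
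\item[(c)] For any list of at most $\Lambda$ cosets, there are a finite tree with nodes labeled by group elements, and a nonempty subtree for each coset in the list, with two properties. Cosets that intersect have subtrees that intersect. Every node in the subtree of a coset has its label in that coset.
\end{enumerate}
\end{lem}

\begin{defn}[Level of a Pair]
A \emph{walk} from $g$ to $h$ is a sequence $(s_1,C_1),\dots,(s_k,C_k)$ with $k\ge1$, where $s_1\ge\dots\ge s_k$ are levels, $C_i$ is an $\alpha_{s_i}$-coset, consecutive cosets intersect, $g\in C_1$ and $h\in C_k$. Its \emph{value} is $s_k$. We write $\lev(g,h)$ for the largest value of a walk from $g$ to $h$.
\end{defn}

The single term $(\bot,G)$ is always a walk, so $\lev$ is well defined. Call a walk \emph{optimal} if it has the largest value and, subject to that, the fewest terms. Its cosets form an induced path, since otherwise we could delete the terms between two intersecting cosets. Its levels strictly decrease, since $s_i=s_{i+1}$ forces $C_i=C_{i+1}$. In particular, it has at most $|\Sigma|$ terms.

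The next lemma will give robust realizability, for positive and negative examples respectively.

\begin{lem}\label{lem:sides}
Let $D\in\calD$ and $g,h\in G$.
\begin{enumerate}
\item[(a)] If $g\in hG_{\beta_D}$, then $\lev(g,h)\notin D$.
\item[(b)] If $D$ traps $T$, $h'\in hG_{E_T}\setminus\{h\}$ and $g\in h'G_{\beta_D}$, then $\lev(g,h)\in D$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix an optimal walk $(s_1,C_1),\dots,(s_k,C_k)$ from $g$ to $h$.

(a) The coset $X=hG_{\beta_D}$ contains $g\in C_1$ and $h\in C_k$. By Lemma~\ref{lem:cosets}(b), it meets $C_i\cap C_{i+1}$ for every $i<k$. By Lemma~\ref{lem:cosets}(a) and \eqref{eq:closure}, each $X\cap C_i$ is contained in an $\alpha_{\up_D(s_i)}$-coset $C_i'$. Consecutive cosets $C_i'$ intersect, $g\in C_1'$ and $h\in C_k'$. Since $\up_D$ is nondecreasing, the pairs $(\up_D(s_i),C_i')$ form a walk from $g$ to $h$. Optimality gives $\up_D(s_k)\le s_k$, which means that $s_k\notin D$.

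(b) Put $X=h'G_{\beta_D}$ and $Y=hG_{E_T}$. Since $D$ traps $T$, we have $D\notin T$, so $\beta_D\cap E_T=\emptyset$. By Lemma~\ref{lem:cosets}(a), $X\cap Y=\{h'\}$. In particular $h\notin X$.

Consider sequences of cosets from $\{X,C_1,\dots,C_k\}$ that start at $X$, end at a coset containing $h$, and have consecutive terms intersecting. The sequence $X,C_1,\dots,C_k$ is one of them. Let $P_0,\dots,P_l$ be a shortest one. It is an induced path with $1\le l\le|\Sigma|$, we have $h\notin P_{l-1}$, and $P_l=C_j$ for some $j$.

The coset $Y$ meets $P_0$ at $h'$ and $P_l$ at $h$. By Lemma~\ref{lem:cosets}(b), it contains an element of $P_{l-1}\cap P_l$, and this element differs from $h$. Thus $Y\cap C_j$ has at least two elements. Lemma~\ref{lem:cosets}(a) then gives $E_T\cap\alpha_{s_j}\ne\emptyset$, so $s_j\in\Orb(T)\subseteq D$. Finally, $h\in C_j$, so the first $j$ terms of the walk already form a walk to $h$, of value $s_j\ge s_k$. Hence $\lev(g,h)=s_j\in D$.
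\end{proof}

For $g\in G$, define the threshold tests $\varphi_g:G\times\Sigma\to\{0,1\}$ by
\[
\varphi_g(h,s)=1\iff\lev(g,h)\ge s .
\]

\begin{lem}\label{lem:vc}
The class $\Phi=\{\varphi_g:g\in G\}$ has VC dimension at most $3$.
\end{lem}

\begin{proof}
Suppose that $(h_1,s_1),\dots,(h_4,s_4)$ are shattered. For each pair $\{i,j\}$, choose $g_{ij}$ such that $\varphi_{g_{ij}}$ equals $1$ on points $i$ and $j$ and equals $0$ on the other two. Fix optimal walks from $g_{ij}$ to $h_i$ and to $h_j$. Apply Lemma~\ref{lem:cosets}(c) to the cosets of these twelve walks and the four singletons $\{h_i\}$. There are at most $\Lambda$ of them. Choose a node $\nu_i$ in the subtree of $\{h_i\}$.

Any four nodes of a tree can be split into two pairs whose connecting paths meet. Indeed, let $\nu$ be the median of $\nu_1,\nu_2,\nu_3$. The path from $\nu_4$ to at least one of these three passes through $\nu$, and so does the path between the remaining two. After renumbering, $\nu$ lies on the path from $\nu_1$ to $\nu_2$ and on the path from $\nu_3$ to $\nu_4$. Let $u\in G$ be its label.

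Take the subtrees of $\{h_1\}$, of $\{h_2\}$, and of all cosets in the two walks from $g_{12}$. Their union is connected and contains $\nu_1$ and $\nu_2$, so it contains $\nu$. Since $h_1$ and $h_2$ themselves lie in the last cosets of these walks, $u$ lies in a coset of one of the two walks. Likewise, $u$ lies in a coset of one of the two walks from $g_{34}$.

By symmetry, we may assume that these are a term $(a,C)$ of the walk from $g_{12}$ to $h_1$ and a term $(a',C')$ of the walk from $g_{34}$ to $h_3$, and that $a\ge a'$. Follow the first walk up to $(a,C)$, and then follow the second from $(a',C')$ to its end. This is a walk from $g_{12}$ to $h_3$ of value $\lev(g_{34},h_3)\ge s_3$. That contradicts $\varphi_{g_{12}}(h_3,s_3)=0$.
\end{proof}

\subsection{The Hard Samples}

It remains to place the construction in $\ell_p$ and count.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n=\lfloor d^2/81\rfloor$, so that $n\ge d^2/100$ for large $d$. Take the trap system of Lemma~\ref{lem:trap}, and put $m=2|\calD|\le2^{3n^2+1}\le2^{d^4}$. Take the group $G$ of Section~\ref{sec:group} with
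\[
r=\big\lceil(m+1)^n2^b/\delta\big\rceil .
\]

\medskip\noindent\textbf{The conflict graph.}
Define a bipartite graph whose vertices are the triples $(D,X,y)$, where $D\in\calD$, $X$ is a $\beta_D$-coset and $y\in\{\pm1\}$. Join $(D,X,+1)$ to $(D,X',-1)$ if there are a family $T$ trapped by $D$ and elements $h\in X$, $h'\in X'$ with $h'\in hG_{E_T}\setminus\{h\}$. For each edge $e$, fix one such witness and write $(D_e,h_e)=(D,h)$. Lemma~\ref{lem:sides} gives
\begin{equation}\label{eq:edge}
\lev(g,h_e)\notin D_e\ \text{ for all }g\in X,\qquad\quad\lev(g,h_e)\in D_e\ \text{ for all }g\in X'.
\end{equation}

\medskip\noindent\textbf{Embedding in $\ell_p$.}
We assign distinct points $x_u\in\bbR^N$ to the vertices $u$ so that, for $u\ne u'$, the balls $\B_\gamma(x_u)$ and $\B_\gamma(x_{u'})$ meet exactly when $u$ and $u'$ are adjacent.

For $p<\infty$, let $\Delta\ge2$ be an upper bound on the degrees. Let $x_u$ be the indicator vector of the edges at $u$, padded with ones in coordinates private to $u$ so that it has exactly $\Delta$ ones. Then $\|x_u-x_{u'}\|_p^p$ is $2\Delta-2$ for adjacent vertices and $2\Delta$ otherwise. Take $\gamma=\frac12(2\Delta-2)^{1/p}$.

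For $p=\infty$, index the coordinates by the vertices. Let coordinate $u'$ of $x_u$ be $0$ if $u'=u$, $1$ if $u'$ is adjacent to $u$, and $2$ otherwise. Distances are then $1$ for adjacent vertices and $2$ otherwise, so every $\gamma\in[1/2,1)$ works.

The graph has no triangles, so no point lies in three of the balls.

\medskip\noindent\textbf{Concepts and samples.}
For $g\in G$, define $c_g:\bbR^N\to\{\pm1\}$ as follows.
\begin{itemize}
\item If $z$ lies in none of the balls, then $c_g(z)=+1$.
\item If $z$ lies only in the ball of the vertex $(D,X,y)$, then $c_g(z)=y$.
\item If $z$ lies in the two balls of an edge $e$, then $c_g(z)=-1$ if $\lev(g,h_e)\in D_e$, and $c_g(z)=+1$ otherwise.
\end{itemize}
Call points of the third kind \emph{contested}. Let $\calC=\{c_g:g\in G\}$, and let
\[
S_g=\big\{(x_{(D,\,gG_{\beta_D},\,y)},\ y):\ D\in\calD,\ y\in\{\pm1\}\big\}.
\]
The sample $S_g$ has one example of each \emph{type} $(D,y)$, so it has length $m$. The concept $c_g$ is correct on the uncontested perturbations of these examples by definition, and on the contested ones by \eqref{eq:edge}. This proves item 1.

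\medskip\noindent\textbf{VC dimension.}
All concepts agree on uncontested points, so a shattered set contains only contested points. Each $D_e$ is a union of at most $Z$ intervals, none containing $\top$. Write each interval as $\{s:a\le s<a'\}$ with $a,a'\in\Sigma$. At a contested point $z$ of $e$,
\begin{equation}\label{eq:decode}
c_g(z)=-1\iff\varphi_g(h_e,a)=1\text{ and }\varphi_g(h_e,a')=0\text{ for one of these pairs }(a,a').
\end{equation}
So the labels of $v$ contested points are determined by the values of $\varphi_g$ at no more than $2Zv$ points. If these $v$ points are shattered, then Lemma~\ref{lem:vc} and Sauer's lemma give $2^v\le(2Zv+1)^3$. For $v\ge 1$, it follows that
\[
v-3\log v\le3\log(3Z)=(6\log e)\sqrt n+O(\log n).
\]
Since $6\log e<8.7$, we get $v\le9\sqrt n\le d$ once $d$ exceeds an absolute constant. This proves item 2.

\medskip\noindent\textbf{Incompressibility.}
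Fix a reconstruction map $\rho$. A \emph{pattern} is a sequence of at most $n$ types together with a string in $\{0,1\}^b$. There are at most $(m+1)^n2^b$ patterns. Say that a pattern \emph{serves} $g$ if $\rho$, applied to the examples of $S_g$ of these types and to this string, is robustly correct on $S_g$. If $\rho$ $(n,b)$-compresses $S_g$, then some pattern serves $g$.

Fix a pattern, and let $T$ be the family of sets $D$ that occur in its types. We claim that it serves at most one element of each $E_T$-coset. Suppose that it serves distinct elements $h,h'$ of one such coset. For each $D\in T$ we have $E_T\subseteq\beta_D$, and hence $hG_{\beta_D}=h'G_{\beta_D}$. The pattern therefore selects the same labeled examples from $S_h$ and $S_{h'}$, and a single predictor $f$ is robustly correct on both samples.

Now let $D^*\in\calD$ trap $T$. The vertices $(D^*,hG_{\beta_{D^*}},+1)$ and $(D^*,h'G_{\beta_{D^*}},-1)$ are adjacent. The first gives an example of $S_h$ and the second an example of $S_{h'}$. At the midpoint of these two examples, $f$ must equal both $+1$ and $-1$. This contradiction proves the claim. For $p=\infty$, the midpoint is at distance $1/2$ from both examples, so robustness at radius $1/2$ is enough for the contradiction.

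Every $E_T$-coset has at least $r$ elements, because $G_{E_T}$ contains the $r$ distinct generators in $E_T$. So each pattern serves at most $|G|/r$ elements. All patterns together serve at most $(m+1)^n2^b|G|/r\le\delta|G|$ elements. This proves item 3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
Take the class of Theorem~\ref{thm:main}, and suppose that $Rm_0\le d^2/100$. Fix the random bits used for selection, for each of the $R$ calls, and for combining. The output is then a fixed function of the concatenated sequences and the $b$ bits, that is, a reconstruction map. It is therefore robustly correct on at most a $\delta$ fraction of the samples $S_g$. Averaging over the random bits, some $S_g$ has success probability at most $\delta$.
\end{proof}

\section{Linear Compression Without Perturbations}

An example in $S_g$ identifies only a large coset containing $g$. A contested point identifies a particular edge, and with it a short list of threshold tests. An ordinary scheme can retain any contested point that it has to label, whereas a robust scheme for $S_g$ can retain only the centers of balls. This is enough to make ordinary compression easy.

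\begin{thm}\label{thm:standard}
There are absolute constants $k_0$ and $C$ such that every class constructed in the proof of Theorem~\ref{thm:main} has an ordinary $(k_0,Cd)$-scheme.
\end{thm}

\begin{proof}
Moran and Yehudayoff \cite{MY16} proved that every binary class of VC dimension $v$ has an ordinary scheme of size $2^{O(v)}$. By Lemma~\ref{lem:vc}, $\Phi$ therefore has a $(k_0,b_0)$-scheme for absolute constants $k_0,b_0$.

Let $S$ be a sample labeled by $c_g$. Replace each contested point of $S$ by the at most $2Z$ tests that appear for it in \eqref{eq:decode}, labeled by $\varphi_g$, and discard the other points. Compress the result with the scheme for $\Phi$. For each retained test, keep a point of $S$ that produced it. As side information, record the index of each retained test in the list of its point, the value of the test, and the $b_0$ bits used by the scheme for $\Phi$. This takes at most
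\[
k_0\big(\lceil\log(2Z)\rceil+1\big)+b_0=O(d)
\]
bits.

From this information the reconstruction map recovers a function $\hat\varphi$ that agrees with $\varphi_g$ on every test produced by $S$. It labels contested points by \eqref{eq:decode}, with $\hat\varphi$ in place of $\varphi_g$. It gives every other point the label common to all concepts. The result is correct on $S$.
\end{proof}

\section{Discussion}

Robust learning of a VC class needs only $O(d)$ examples at constant accuracy, but exact robust compression can need $\Omega(d^2)$. Several questions are left open.

\paragraph{The ordinary conjecture.}
We do not settle the sample compression conjecture without perturbations, and Theorem~\ref{thm:standard} shows that our classes satisfy it. Our result does constrain a possible proof. A general construction of size $o(d^2)$ cannot extend to examples that each stand for a whole set of labeled points.

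\paragraph{The right exponent.}
We do not prove a matching upper bound. Does every class of VC dimension $d$ have a robust scheme of size $\tilde O(d^2)$ for every perturbation set? A negative answer, together with \cite{Cai26}, would separate the worst-case sizes of robust and ordinary compression.

\paragraph{Natural classes.}
The dimension $N$ in our construction is enormous and grows with the permitted side information. It remains open whether a similar gap occurs in moderate dimension, or for familiar classes such as neural networks.

\paragraph{Doubling the radius.}
Barely robust learners \cite{BMSZ22} are required to be robust at twice the target radius. Our $\ell_\infty$ bound allows the data to be realizable at any smaller multiple of the target radius. Does it persist when the data are realizable at twice that radius?

\appendix

\section{Proof of Lemma~\ref{lem:cosets}}\label{app:cosets}

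\textbf{Part (a).}
Let $x\in G_\alpha\cap G_\beta$. The sequence $(1,\alpha),(x,\beta)$ satisfies the first condition for a coset cycle of length two, so it must violate the second. Thus $G_{\alpha\cap\beta}$ meets $xG_{\alpha\cap\beta}$, which means that $x\in G_{\alpha\cap\beta}$. Hence $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$. If an $\alpha$-coset and a $\beta$-coset share an element $g$, their intersection is $gG_\alpha\cap gG_\beta=gG_{\alpha\cap\beta}$.

\medskip
The other two parts use the following fact.
\begin{itemize}
\item[$(*)$] In a cyclic sequence of $k$ cosets, where $3\le k\le\Lambda$ and consecutive cosets intersect, some three consecutive cosets have a common element.
\end{itemize}
To prove it, let the $i$th coset $C_i$ be an $\alpha_i$-coset, and pick $g_i\in C_{i-1}\cap C_i$. Then $g_{i+1}\in g_iG_{\alpha_i}$ for all $i$. Since $(g_i,\alpha_i)_i$ is not a coset cycle, for some $i$ the sets $g_iG_{\alpha_{i-1}\cap\alpha_i}$ and $g_{i+1}G_{\alpha_i\cap\alpha_{i+1}}$ meet. By (a), these sets are $C_{i-1}\cap C_i$ and $C_i\cap C_{i+1}$.

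\medskip\noindent\textbf{Part (b).}
Let $Y$ meet $P_0$ and $P_l$. If $Y$ misses some coset of the path, there are indices $i$ and $j\ge i+2$ such that $Y$ meets $P_i$ and $P_j$ but none of the cosets between them. In the cyclic sequence $Y,P_i,\dots,P_j$, no three consecutive cosets have a common element, contrary to $(*)$. So $Y$ meets every $P_i$. Applying $(*)$ to the three cosets $Y,P_{i-1},P_i$ gives the claim.

\medskip\noindent\textbf{Part (c).}
We first show that any finite list $C_1,\dots,C_k$ of pairwise intersecting cosets has a common element. This is clear for $k\le2$. For $k\ge3$, the set $C_1\cap C_2$ is a coset by (a), and it meets each remaining $C_i$ by $(*)$ applied to three cosets. Replace $C_1,C_2$ by their intersection and use induction.

Now consider the intersection graph of the given list. By $(*)$, each of its cycles of length at least four has a chord. By Gavril's theorem \cite{Gav74}, a finite graph with this property is the intersection graph of a family of nonempty subtrees of a finite tree. Fix such a representation. For each node of the tree, the cosets whose subtrees contain that node intersect pairwise, so they have a common element. Label the node by such an element, or arbitrarily if no subtree contains it. \qed

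\end{document}
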